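# A logarithmic worst-case rate for Metropolis sampling of Fourier features on the integer lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiessling, Ström and Tempone reconstruct wind fields from $K$ Fourier features whose integer frequencies are chosen by an adaptive Metropolis algorithm. The algorithm is meant to imitate independent sampling from $\rho\propto|\hat f|$, which has mean square error $O(1/K)$. We determine its worst-case performance with unlimited uniform data on the torus and fixed hyperparameters, when the penalty is the Sobolev norm of the fitted field or a Tikhonov term. For every Metropolis exponent $\gamma$ and every step size, the worst-case energy missed by the frequencies on the divergence-free unit ball of $H^s$ has exact order $(\log K)^{-s}$. This holds even if the number of steps is chosen optimally for each target, and one step already attains this order. On the unit ball of the Wiener algebra there is no uniform convergence, and a single smooth field can rule out every algebraic rate. The cause is a ratchet effect: the interacting frequencies push each other away from important Fourier modes. For the diagonal form of the Sobolev penalty we prove the weaker lower bound $K^{-2/\gamma}$.

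## 1. Introduction

Random Fourier features [1] approximate a function by drawing $K$ frequencies and fitting their amplitudes by least squares. A Monte Carlo argument going back to Barron [2] gives a mean square error $O(1/K)$ when the frequencies are independent with density proportional to $|\hat f|$. This density is unknown in practice. Kammonen, Kiessling, Plecháč, Sandberg and Szepessy [3] therefore proposed to move all frequencies by a random walk, and to accept each move by comparing least squares amplitudes. Kiessling, Ström and Tempone [4] adapted the method to integer frequencies and nearly incompressible fields. It outperformed Kriging and other benchmarks on Swedish wind data.

The error bounds in [3, 4] concern independent frequencies. For the Metropolis iteration itself, [3, Remark 3.2] predicts heuristically the density $|\hat f|^{\gamma/(\gamma+1)}$ and recommends the exponent $\gamma=3d-2$ in dimension $d$. Later work stabilizes the method by resampling [5], proves convergence of resampling [6], or obtains fast rates for prescribed sampling laws [7]. We know of no published error rate for the Metropolis iteration with finitely many interacting frequencies.

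In this paper we find the worst-case rate of the algorithm of [4], for unlimited uniform data and two standard penalties. The rate is logarithmic. Neither another fixed exponent nor a longer run improves it. The construction uses a feature of the lattice: frequencies that coincide must share an amplitude. This interaction breaks detailed balance, and a suitable spectrum turns the defect into a current towards high frequencies with negligible energy.

Currents induced by interactions are familiar from the physics of ratchets [8, 9]. The closest result on Monte Carlo methods is due to Medina-Aguayo, Lee and Roberts [10]. They design noise that makes a Metropolis chain transient when its weight is redrawn at every step. In their setting, storing the weight gives the exact pseudo-marginal algorithm [11]. Here the algorithm generates its own noise, we choose only the target, and storing the weights does not help. Our proof also uses the standard methods of averaging and exponential Lyapunov functions [12].

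Section 2 formulates the problem and Section 3 describes the models. The results are stated in Section 4, discussed in Section 5 and proved in the Appendix.

## 2. Problem formulation

### 2.1. Data

Let $\mathbb T^2=[0,2\pi)^2$ carry the uniform probability measure. A *wind field* is a real, divergence-free, square integrable function
$$f(\mathbf x)=\sum_{\omega\in\mathbb Z^2}\hat f(\omega)e^{i\omega\cdot\mathbf x},\qquad \hat f(\omega)\in\mathbb C^2 .$$
An observation is $\mathbf u=f(\mathbf x)+\boldsymbol\epsilon$, where $\mathbf x$ is uniform and the noise is centred, square integrable and independent of $\mathbf x$. As in the error analysis of [4], we replace the empirical loss by its expectation. Smoothness is measured by
$$\|f\|_{H^s}^2=\sum_\omega(1+|\omega|)^{2s}|\hat f(\omega)|^2,\qquad \|f\|_{\mathcal A^s}=\sum_\omega(1+|\omega|)^{s}|\hat f(\omega)| .$$
Thus $\|f\|_{H^s}\le\|f\|_{\mathcal A^s}$, and $\mathcal A^0$ is the Wiener algebra.

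### 2.2. Quality of fit

The *missed energy* of the frequencies $\omega_1,\dots,\omega_K$ is
$$\mathcal M=\sum_{\omega\notin\{\omega_1,\dots,\omega_K\}}|\hat f(\omega)|^2 .$$
Every model $\beta(\mathbf x)=\sum_k\beta_ke^{i\omega_k\cdot\mathbf x}$ satisfies
$$\mathrm E|\beta(\mathbf x)-\mathbf u|^2-\mathrm E|\boldsymbol\epsilon|^2\ge\mathcal M,$$
with equality for unpenalized least squares. A lower bound on $\mathcal M$ therefore bounds the generalization error, however the final amplitudes are fitted.

## 3. Models

### 3.1. Fourier amplitudes

Given the frequencies, the amplitudes minimize
$$\mathrm E|\beta(\mathbf x)-\mathbf u|^2+\lambda\,\mathrm{Pen}(\beta)+\eta\|\nabla\cdot\beta\|_{L^2}^2,\qquad \lambda,\eta\ge0 .$$
If there are several minimizers, we take the one of least Euclidean norm. Let $S(\omega)=\gamma_S^2|\omega|^4+\gamma_S|\omega|^2+1$ with $\gamma_S\ge0$. We distinguish three penalties:
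$$\text{(S)}\ \sum_\omega S(\omega)\Big|\sum_{k:\,\omega_k=\omega}\beta_k\Big|^2,\qquad \text{(T)}\ \sum_k|\beta_k|^2,\qquad \text{(D)}\ \sum_kS(\omega_k)|\beta_k|^2 .$$
Penalty (S) is the squared Sobolev norm of the field $\beta$, which defines the loss in [4]. The linear system in [4] is written with the diagonal form (D), which agrees with (S) when the frequencies are distinct. Penalty (T) is the Tikhonov term of [3]. All three give the same algorithm when $\lambda=0$.

Let $m_k$ be the number of frequencies equal to $\omega_k$. By orthogonality,
$$\beta_k=\frac{\hat f(\omega_k)}{W(\omega_k)(m_k+\nu)},\qquad (W,\nu)=\begin{cases}(1+\lambda S,\ 0)&\text{for (S)},\\ (1,\ \lambda)&\text{for (T)}.\end{cases}\tag{1}$$
For (D) the denominator is $m_k+\lambda S(\omega_k)$. These amplitudes minimize the first two terms of the loss and are divergence free, so $\eta$ plays no role.

### 3.2. Random Fourier features

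Fix $\gamma,\sigma>0$. Algorithm 1 of [4] starts with all frequencies at the origin, computes their amplitudes, and repeats the following step $B$ times.

1. Draw independent increments $\xi_k\in\mathbb Z^2$ by rounding $\sigma$ times a standard normal vector. Put $\omega_k'=\omega_k+\xi_k$.
2. Compute the amplitudes $\beta_k'$ for the frequencies $\omega_1',\dots,\omega_K'$.
3. Draw independent uniform $U_k\in[0,1]$. Replace $(\omega_k,\beta_k)$ by $(\omega_k',\beta_k')$ if $|\beta_k'|^\gamma>U_k|\beta_k|^\gamma$.

We call this the *stored rule*. The *refreshed rule* also recomputes the current amplitudes after every step, as is done for continuous frequencies in [5]. We write $\mathcal M_{K,B}(f)$ for the missed energy after $B$ steps.

### 3.3. Benchmarking models

The $K$ lowest frequencies give $\mathcal M\le CK^{-s}\|f\|_{H^s}^2$. Independent frequencies with density $\rho=|\hat f|/\|f\|_{\mathcal A^0}$ give the Monte Carlo bound
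$$\mathrm E\,\mathcal M=\sum_\omega|\hat f(\omega)|^2(1-\rho(\omega))^K\le\frac{\|f\|_{\mathcal A^0}^2}{K}.\tag{2}$$
For $s>1$ the right side is at most $C\|f\|_{H^s}^2/K$.

## 4. Results

Constants may depend on $\gamma,\sigma,\lambda,\gamma_S$ and $s$, but not on $K$ or $B$.

**Theorem 1.** *Fix $\gamma,\sigma>0$ and $\lambda,\eta\ge0$. Use penalty (S) or (T), and the stored or the refreshed rule. For every sufficiently large $K$ there is a wind field $f_K$, a trigonometric polynomial, such that*

*(a) $\|f_K\|_{\mathcal A^s}\le C_s(\log K)^{s/2}$ for every $s\ge0$;*

*(b) $\mathrm E\,\mathcal M_{K,B}(f_K)\ge\frac12$ for every $B\ge0$.*

Take $s=0$. By (2), independent sampling leaves a fraction $O(1/K)$ of the energy of $f_K$ unexplained. The algorithm leaves a fixed positive fraction, however long it runs.

**Theorem 2.** *In the setting of Theorem 1, let $s>0$, and let $\mathcal F_s$ be the set of wind fields with $\|f\|_{H^s}\le1$. For all sufficiently large $K$,*
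$$\frac{c}{(\log K)^{s}}\le\sup_{f\in\mathcal F_s}\ \inf_{B\ge0}\ \mathrm E\,\mathcal M_{K,B}(f)\le\sup_{f\in\mathcal F_s}\mathrm E\,\mathcal M_{K,1}(f)\le\frac{C}{(\log K)^{s}},$$
*where $c>0$.*

In the worst case, the best number of steps thus improves on a single step by at most a constant factor. The next result concerns a target that does not change with $K$.

**Theorem 3.** *In the setting of Theorem 1, let $h_K>0$ tend to zero.*

*(a) There is a wind field $f\in\mathcal A^0$ with $\inf_B\mathrm E\,\mathcal M_{K,B}(f)\ge h_K$ for infinitely many $K$.*

*(b) If $h_K(\log K)^s\to0$ for every $s$, then $f$ can be taken in $C^\infty$.*

For example, $h_K=\exp(-\sqrt{\log K})$ gives a smooth field for which no choice of $B=B(K)$ yields an algebraic rate.

Our construction does not cover (D) when $\lambda,\gamma_S>0$. For that penalty we prove less.

**Proposition 4.** *Fix $\gamma,\sigma>0$ and $\lambda,\eta\ge0$, and use (D) with the stored rule. There is $c>0$ such that, with $a=cK^{-1/\gamma}$ and $f(\mathbf x)=(1,2a\cos x_1)$,*
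$$\mathrm E\,\mathcal M_{K,B}(f)\ge c^2K^{-2/\gamma}$$
*for all sufficiently large $K$ and all $B\ge0$.*

So this version also misses the Monte Carlo rate in the worst case whenever $\gamma>2$. That includes the value $3d-2=4$.

## 5. Discussion

The spectrum of $f_K$ contains a row of single modes, called *reservoirs*, alternating with pairs of nearby modes, called *valves*. A single frequency moves reversibly through a valve. Two frequencies in the same valve interact through (1), and this biases the side through which they leave. The bias is strong enough to carry frequencies along a geometrically decaying spectrum. Eventually each of the first reservoirs holds a bounded number of frequencies on average, whatever $K$ is, and the first valve is usually empty.

For short runs, Theorem 1 holds simply because the row is too far from the origin to be found. The substance of the theorem is that long runs fail as well. For $f_K$ the chain has finitely many states and a unique stationary law, since all frequencies can return to the origin in one step. The lower bound holds under that law, so slow mixing does not explain it. Vanishing Fourier coefficients do not explain it either; see the remark in Section 7.5.

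These are asymptotic worst-case results, and they do not contradict the experiments in [4]. We do not treat finite data, continuous frequencies, step sizes that grow with $K$, or random stopping times such as selection of the best iterate by validation. Two questions seem particularly natural. Can the stationary error of one fixed smooth field stay bounded away from zero as $K\to\infty$? Does penalty (D), which weakens the interaction at high frequencies, restore an algebraic rate?

## 6. Conclusion

With unlimited uniform data, fixed hyperparameters and penalty (S) or (T), the lattice Metropolis algorithm has worst-case missed energy of exact order $(\log K)^{-s}$ on $\mathcal F_s$, even with the best number of steps for each target. The Monte Carlo bound for independent frequencies therefore cannot be extended to the algorithm. A better uniform guarantee in this setting requires a change in the method.

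## 7. Appendix

Sections 7.1–7.5 concern penalties (S) and (T), under either rule.

### 7.1. The particle system

Put
$$A(\omega)=\Big(\frac{|\hat f(\omega)|}{W(\omega)}\Big)^\gamma,\qquad \varphi(m)=\Big(\frac{1+\nu}{m+\nu}\Big)^\gamma .$$
Regard a frequency as a *particle* with a site $\omega_k$, a *label* $m_k\in\{1,\dots,K\}$ and *weight* $A(\omega_k)\varphi(m_k)$. The label of a proposal is the number of particles that propose the same site. By (1), a proposal is accepted when its weight divided by the current weight exceeds $U_k$. Under the refreshed rule, the labels are then reset to the current multiplicities. Multiplying $A$ by a constant changes nothing, and proposals of weight zero are rejected.

The increments have law $q(i,j)=\bar q(i)\bar q(j)$, where $\bar q$ is even, positive and strictly decreasing in $|i|$. Both $\log\bar q(n)$ and $\log\sum_{|i|\ge n}\bar q(i)$ are asymptotic to $-n^2/(2\sigma^2)$. We write $q_0=q(0,0)$.

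### 7.2. The valve

A *valve* consists of two sites $x,y$ that differ by $(0,\pm D)$, where $D\in\{1,2\}$, with $A(x)=1$ and $A(y)=\alpha$. Put
$$\vartheta=\frac{\bar q(D)}{\bar q(0)}<1,\quad p=\vartheta q_0,\quad\kappa=\varphi(2),\quad\delta=1-\kappa,\quad F_0=1-\delta q_0,\quad F_1=1-\delta p,$$
and let $0<\alpha\le\kappa$. A particle proposes its own site with probability $q_0$ and the other site with probability $p$. For now, all other proposals are rejected.

Suppose there are $b\in\{1,2\}$ particles. From any state, all of them propose $x$ and accept with probability at least $(p\kappa)^b$. The chain therefore converges geometrically to a unique stationary law, uniformly in the initial labels. Under this law, let $o_b(w)$ be the expected number of particles at $w\in\{x,y\}$.

For $b\in\{0,1\}$, put $e_b(w)=A(w)\,\mathrm E\varphi(1+m)$, where $m$ counts the particles that propose $w$ in the next stationary step. This is the mean weight offered to a newcomer. Listing the values at $x$ and $y$, we have
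$$e_0=(1,\alpha),\qquad o_1=\frac{(1,\alpha)}{1+\alpha},\qquad e_1=\frac{\big(F_0+\alpha F_1,\ \alpha(F_1+\alpha F_0)\big)}{1+\alpha}.$$
So $o_1$ is proportional to $e_0$. The corresponding relation for two particles fails.

**Lemma 5.** *One can choose $D$ and $\alpha$ so that $o_2$ is not proportional to $e_1$.*

*Proof.* Consider the stationary law with two particles, which is exchangeable. Let $\pi_{ww'}$ be the probability that particle 1 is at $w$ and particle 2 is at $w'$. Let $s_{xw}$ be the probability that particle 1 is at $x$ with label 2 and particle 2 is at $w$. Put
$$v_{xw}=\pi_{xw}+(\delta/\kappa)s_{xw},$$
which is the expectation of $1/\varphi(m_1)$ restricted to the event that the sites are $x,w$. Let $P_w$ be the probability that particle 1 is at $w$. With $\Phi(t)=(F_1+tF_0)/(F_0+tF_1)$, we must arrange that
$$P_y/P_x\ne\alpha\Phi(\alpha).$$
We expand as $\alpha\to0$.

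Since $\alpha\le\kappa$, a proposal from $y$ to $x$ is always accepted. A proposal from $x$ to $y$ is accepted with probability $\alpha\varphi(m')/\varphi(m)$, where $m$ and $m'$ are the old and new labels. Balancing the flow of particle 1 between the two sites gives
$$P_y=\alpha(F_1v_{xx}+F_0v_{xy}).\tag{3}$$
Thus $P_y=O(\alpha)$. The configuration $yy$ is entered with probability $O(\alpha^2)$ per step and is left at rate at least $p$, so $\pi_{yy}=O(\alpha^2)$.

*Refreshed rule.* Here $v_{xx}=\pi_{xx}/\kappa$, so $P_y/P_x=\alpha F_1/\kappa+O(\alpha^2)$. On the other hand, $\alpha\Phi(\alpha)=\alpha F_1/F_0+O(\alpha^2)$. Since $\kappa<F_0$, any small $\alpha$ works.

*Stored rule.* Consider the event that particle 1 is at $x$ with label 2. Its inflow is
$$q_0\kappa\big[q_0(\pi_{xx}-s_{xx})+p(\pi_{xy}-s_{xy})\big]+p\,(q_0\pi_{yx}+p\pi_{yy}),$$
and its outflow is
$$q_0\big[(1-q_0)s_{xx}+(1-p)s_{xy}\big]+(p\alpha/\kappa)(F_1s_{xx}+F_0s_{xy}).$$
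Equating them gives
$$q_0(F_0s_{xx}+F_1s_{xy})=q_0\kappa(q_0\pi_{xx}+p\pi_{xy})+p\Big\{q_0\pi_{yx}+p\pi_{yy}-\frac\alpha\kappa(F_1s_{xx}+F_0s_{xy})\Big\}.\tag{4}$$
Hence $s_{xx}=q_0\kappa/F_0+O(\alpha)$ and $v_{xx}=1/F_0+O(\alpha)$. By (3),
$$\pi_{xy}=\pi_{yx}=\alpha F_1/F_0+O(\alpha^2).$$
It follows that the braces in (4) are $O(\alpha^2)$. Multiplying (4) by $\delta/(\kappa q_0)$ and adding $F_0\pi_{xx}+F_1\pi_{xy}$, we obtain $F_0v_{xx}+F_1v_{xy}=P_x+O(\alpha^2)$. Together with (3), this gives
$$P_y/P_x=\alpha\,\Phi(v_{xy}/v_{xx})+O(\alpha^3).\tag{5}$$

It remains to find $s_{xy}$. If particle 1 acquires label 2 at $x$, then particle 2 has proposed $x$ and ends that step at $x$. So the event counted by $s_{xy}$ can be entered only from the configuration $xx$ with $m_1=2$. Particle 2 must move to $y$, and particle 1 must not propose $x$. If particle 1 proposes $y$, the acceptance probability of particle 2 is multiplied by $\kappa$. The inflow is therefore
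$$p\alpha\,\Gamma\,(1-q_0-\delta p)+o(\alpha).$$
Here $\Gamma>0$ is the stationary expectation of $\mathbf 1_{\{m_1=2\}}/\varphi(m_2)$ for two particles confined to $x$. It does not depend on $p$. We have used that the stationary law is continuous at $\alpha=0$, where it is still unique.

The same event is left with probability $1-(1-q_0)(1-p)+O(\alpha)$. Solving for $s_{xy}$ yields $v_{xy}/v_{xx}=c_*\alpha+o(\alpha)$, where
$$c_*=1+\delta p\left[\frac{F_0\Gamma}{\kappa}\cdot\frac{1-q_0-\delta p}{q_0+p-q_0p}-1\right].$$
The bracket is strictly decreasing in $p$, so $c_*\ne1$ for at least one of $D=1,2$. Also $\Phi'(0)=1-F_1^2/F_0^2\ne0$. By (5),
$$P_y/P_x-\alpha\Phi(\alpha)=\Phi'(0)(c_*-1)\alpha^2+o(\alpha^2),$$
which is nonzero for small $\alpha$. ∎

Fix such $D$ and $\alpha$. Rename the two sites $w^-,w^+$ so that
$$o_2(w^+)/o_2(w^-)>e_1(w^+)/e_1(w^-).$$
For a positive function $h$ on the two sites, define
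$$h^-=h(w^-)+\vartheta h(w^+),\quad h^+=\vartheta h(w^-)+h(w^+),\quad\langle h\rangle=h^-+h^+,\quad L(h)=\frac{h^-}{\langle h\rangle}.$$
Since $\vartheta<1$, the fraction $L(h)$ is strictly decreasing in $h(w^+)/h(w^-)$. Consequently
$$L(o_1)=L(e_0),\qquad L(o_2)<L(e_1).\tag{6}$$

### 7.3. Reservoirs and the choice of constants

A *reservoir* is a single site. Suppose it holds $n\le K$ particles and all proposals to other sites are rejected.

Under the stored rule, the label $m$ of a given particle is a Markov chain. With probability $q_0$ it proposes a label $m'$ distributed as $1+\mathrm{Bin}(n-1,q_0)$, and it accepts with probability $\min(1,\varphi(m')/\varphi(m))\ge\varphi(m')$. Its stationary law $\mathrm P_n$ is the law of $m'$ reweighted by $\varphi$. By Doeblin's argument, the total variation distance from $\mathrm P_n$ after $t$ steps is at most $(1-q_0\varphi(K))^t$. Under the refreshed rule the label equals $n$, and we let $\mathrm P_n$ be this point mass.

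In both cases $\mathrm P_n$ is stochastically increasing in $n$, because binomial laws have monotone likelihood ratios. Hence, for $Q>0$, the functions
$$g(n)=n\,\mathrm E_n\frac1{\varphi(m)},\qquad G(n)=n\,\mathrm E_n\min\Big(1,\frac1{Q\varphi(m)}\Big)$$
are increasing, with $g(0)=G(0)=0$. We have $G(n)=g(n)/Q$ if $Q\varphi(n)\ge1$. Depending on the rule, $g(n)$ equals $n/\mathrm E\varphi(1+\mathrm{Bin}(n-1,q_0))$ or $n/\varphi(n)$. By Chernoff's bound, $g(n)/n^{1+\gamma}$ has a finite positive limit.

We now choose constants, all independent of $K$. Using (6), choose in order:

1. $d_2\in(L(o_2),L(e_1))$;
2. $z\in(0,2^{-\gamma-7}\vartheta]$ with $2z<\langle o_2\rangle(d_2-L(o_2))$;
3. $d_1\in(0,L(o_1))$ with $\langle o_1\rangle(L(o_1)-d_1)<z\langle e_1\rangle(L(e_1)-d_2)$.

For $\zeta\in(0,\frac12]$ and $\theta\in(0,1]$, put
$$\tau=1-\zeta,\qquad z_-=z(1-\zeta)^{\gamma+2},\qquad z_+=z(1+\zeta)^{\gamma+2}/\tau,\qquad\chi(t)=e^{\theta t}-1,$$
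and consider the four numbers
$$\begin{aligned}
\mathcal D_0&=z_-e_0^-\chi(d_1-1)+z_+e_0^+\chi(d_1),\\
\mathcal D_1&=z_-e_1^-\chi(d_2-1)+z_+e_1^+\chi(d_2)+o_1^-\chi(1-d_1)+o_1^+\chi(-d_1),\\
\mathcal D_2&=2z_+\chi(1)+o_2^-\chi(1-d_2)+o_2^+\chi(-d_2),\\
\mathcal D_3&=2z_+\chi(1)+3\vartheta\chi(-1).
\end{aligned}$$
As $\zeta,\theta\to0$, the ratios $\mathcal D_i/\theta$ tend respectively to
$$z\langle e_0\rangle(d_1-L(e_0)),\qquad z\langle e_1\rangle(d_2-L(e_1))+\langle o_1\rangle(L(o_1)-d_1),$$
$$2z+\langle o_2\rangle(L(o_2)-d_2),\qquad 2z-3\vartheta .$$
All four limits are negative. Fix $\zeta$, $\theta$ and $c_0\in(0,1]$ so that
$$\mathcal D_i\le-3c_0,\qquad i=0,1,2,3.\tag{7}$$

Finally, take a large integer $M$ and put $Q=g(M)/z$. The growth of $g$ shows that, for large $M$,
$$\begin{gathered}\tau Q\varphi(2M+1)\ge1,\qquad 6g(2M)/Q\le2^{\gamma+4}z,\\ G(n)\ge z_-\ \text{ for }n\ge(1-\zeta)M,\qquad \frac{g(n)}{\tau Q}\le z_+\ \text{ for }n\le(1+\zeta)M.\end{gathered}\tag{8}$$
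The number
$$\mu=\sup_{n\ge(1+\zeta)M}(4n+7)e^{-\theta(n-M)}+(8M+7)e^{-\theta(\zeta M-3)}$$
is exponentially small in $M$. We may therefore also require
$$2\mu\le c_0,\qquad(4M+2/\theta)\,3\mu/c_0\le\vartheta/8.\tag{9}$$

### 7.4. The ratchet

Let $R$ be the least positive integer with
$$\varepsilon:=\bar q(R)\bar q(0)\le K^{-\gamma-5}.$$
Then $R\asymp\sqrt{\log K}$. Put $\ell_j=3R+D\,(j\bmod2)$. The *ratchet* $\mathcal R$ consists of the reservoirs and valves
$$r_j=(2jR,\ell_j),\quad 0\le j\le K,$$
$$w_j^-=((2j+1)R,\ell_j),\qquad w_j^+=((2j+1)R,\ell_{j+1}),\quad 0\le j<K.$$
Their weights are
$$A(r_j)=Q\tau^j,\qquad A(w_j^\pm)=\tau^jA(w^\pm).\tag{10}$$
The probability of a proposal between $r_j$ and $w_j^-$, or between $r_{j+1}$ and $w_j^+$, is $\varepsilon$. For the other two pairs it is $\vartheta\varepsilon$.

**Proposition 6.** *Let $K$ be sufficiently large. Suppose that $\hat f(0)\ne0$, that $A$ is proportional to (10) on $\mathcal R$, and that $A$ vanishes at all other sites whose distance from $\mathcal R$ in the maximum norm is less than $2R$. Then, for every $B\ge0$, valve $0$ is empty after $B$ steps with probability at least $2/3$.*

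We first study the *isolated ratchet*. It contains at most $K$ particles, with labels at most $K$. Increments of maximum norm at least $2R$ are discarded, meaning that they are rejected and not counted in any label. We call reservoirs and valves *wells*. Particles now move only within a well or to a neighbouring well.

Let $n_j$ and $b_j$ be the numbers of particles in reservoir $j$ and valve $j$. Four moves concern valve $j$: entry from the left or right, and exit to the left or right. We denote their rates by $I^-,I^+,O^-,O^+$. Put $t_0=\lceil K^{\gamma+2}\rceil$, and set $e_b^\pm=2$ for $b\ge2$.

**Lemma 7.** *Start the isolated ratchet in any state, fix $j$, and write $b=b_j$. There are rates $I^\pm,O^\pm\ge0$ with the following property. Let $X$ be a function of the occupation numbers that is changed only by the four moves at valve $j$, and by at most $1$ in each move. Let $\Psi$ be $\chi$ or the identity. Then*
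$$\mathrm E\,\Psi\big(X(t_0)-X(0)\big)=\varepsilon t_0\Big(\sum_{\text{four moves}}\text{rate}\cdot\Psi(\Delta X)+O(1/K)\Big),$$
*where $\Delta X$ is the change caused by the move. Up to errors $O(1/K)$, the rates satisfy:*

*(a) $I^-\le2n_j$, $\ I^+\le2n_{j+1}$ and $O^\pm\le b$.*

*(b) $I^-\le e_b^-g(n_j)/Q$ and $I^+\le e_b^+g(n_{j+1})/(\tau Q)$. If $b\le1$, then $I^-\ge e_b^-G(n_j)$.*

*(c) If $b\in\{1,2\}$, then $O^-\le o_b^-$. If $n_{j+1}\le2M$, then $O^+\ge\vartheta b$, and $O^+=o_b^+$ for $b\in\{1,2\}$.*

*All error terms are uniform in $j$ and in the initial state.*

*Proof.* Using the same random inputs, run a *frozen* process in which proposals to other wells are discarded. Its wells evolve independently, as in Sections 7.2 and 7.3.

Record a *virtual move* when a particle of the frozen process proposes a site of a neighbouring well and would be accepted there with label $1+m$. Here $m$ counts the particles of that well which propose this site in the same step. Define each rate as the expected number of corresponding virtual moves in $t_0$ steps, divided by $\varepsilon t_0$.

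Let $N$ count the increments in these steps whose first coordinate is $\pm R$. It is binomial with mean $O(Kt_0\varepsilon)$. If $N\le1$, the two processes agree until such an increment occurs, so actual and virtual moves coincide. In general there are at most $N$ moves of either kind. The error in the asserted identity is therefore at most
$$\mathrm E[e^N+2N;\,N\ge2]=O\big((Kt_0\varepsilon)^2\big)=\varepsilon t_0\,O(1/K).$$

(a) These bounds follow from the proposal probabilities.

(b) Consider a particle with label $m$ in $r_j$ that proposes $w_j^\pm$, where $m'$ particles of the valve propose the same site. Put $Y=A(w^\pm)\varphi(1+m')\le1$. The acceptance probability satisfies
$$Y\min\Big(1,\frac1{Q\varphi(m)}\Big)\le\min\Big(1,\frac Y{Q\varphi(m)}\Big)\le\frac Y{Q\varphi(m)}.$$
For a particle in $r_{j+1}$, replace $Q$ by $\tau Q$. The variables $m$ and $Y$ are independent.

In the middle expression, replace the law of $m$ by its stationary law, and do the same for the valve if $b\le1$. On average over the $t_0$ steps this costs $O(K^\gamma/t_0)$ per particle, hence $O(1/K)$ in total. For $b\le1$ the mean of $Y$ is then $e_b(w^\pm)$. For $b\ge2$ we use only $Y\le1$. Summing over particles and the two sites proves (b).

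(c) Bounding acceptance probabilities by one and using convergence of the frozen valve gives $O^-\le o_b^-$. If $n_{j+1}\le2M$, every proposal from the valve to $r_{j+1}$ is accepted. Indeed, by (8) its weight is at least $Q\tau^{j+1}\varphi(2M+1)\ge\tau^j$. This proves the statements about $O^+$. ∎

*Proof of Proposition 6.* We proceed in four steps.

*Step 1: counting particles to the left of a valve.* Put $d_b=1$ for $b\ge3$, and $\psi(b)=d_1+\dots+d_b$. Then $0\le\psi(b)$ and $0\le b-\psi(b)\le2$. In the isolated ratchet, define
$$H_j=\sum_{i=0}^j(n_i-M)+\sum_{i=0}^{j-1}b_i+\psi(b_j),\qquad0\le j\le K,$$
with $b_K=0$ and $H_{-1}=0$. Since there are at most $K$ particles, $H_K\le0$. For $0\le j<K$,
$$H_{j+1}-H_j\ge n_{j+1}-M,\qquad\text{and}\qquad H_j-H_{j-1}\le n_j-M+3\ \text{ if }b_j\le1.\tag{11}$$

Only the moves at valve $j$ change $H_j$. With $b=b_j$, an entry from the left changes it by $d_{b+1}-1$, and an entry from the right by $d_{b+1}$. An exit to the left changes it by $1-d_b$, and an exit to the right by $-d_b$. Let $\Lambda_j$ denote the sum in Lemma 7 for $X=H_j$ and $\Psi=\chi$.

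*Step 2: the drift.* Call $j$ *good* if $n_{j+1}\le(1+\zeta)M$ and, in addition, $n_j\ge(1-\zeta)M$ or $b_j\ge2$. For good $j$, parts (b) and (c) of Lemma 7, together with (7) and (8), give
$$\Lambda_j\le\mathcal D_{\min(b_j,3)}+O(1/K)\le-3c_0+O(1/K).$$

For any $j$, the only moves that increase $H_j$ are entries from the right, and exits to the left when $b_j\le2$. By part (a) and $\chi(1)\le2$,
$$\Lambda_j+3c_0\le4n_{j+1}+7+O(1/K).$$
Suppose that $j$ is not good. If $n_{j+1}>(1+\zeta)M$, the first inequality in (11) gives
$$(4n_{j+1}+7)e^{\theta H_j}\le\mu e^{\theta H_{j+1}}.$$
Otherwise $n_{j+1}\le2M$, $n_j<(1-\zeta)M$ and $b_j\le1$. The second inequality in (11) then bounds the same quantity by $\mu e^{\theta H_{j-1}}$. In every case,
$$\Lambda_je^{\theta H_j}\le\big(-3c_0+O(1/K)\big)e^{\theta H_j}+\mu\big(e^{\theta H_{j-1}}+e^{\theta H_{j+1}}\big).$$

Put $V=\sum_{j=0}^{K-1}e^{\theta H_j}$. Summing over $j$, and using (9) and $H_{-1},H_K\le0$, we obtain for large $K$
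$$\mathrm E\,V(t_0)\le(1-c_0\varepsilon t_0)V(0)+2\mu\varepsilon t_0 .$$
Let $J=\lceil K^2/(\varepsilon t_0)\rceil$. Since $V(0)\le Ke^K$, iteration gives
$$\mathrm E\,V(it_0)\le Ke^{K-c_0K^2}+2\mu/c_0\le3\mu/c_0\qquad\text{for all }i\ge J.\tag{12}$$

*Step 3: the first valve.* Apply Lemma 7 to $X=b_0$ and the identity. Note that $n_0+b_0+n_1\le2M+H_1$.

If $H_1\le0$, parts (b) and (c) and (8) bound the total entry rate by $2^{\gamma+4}z\le\vartheta/8$, while the total exit rate is at least $\vartheta b_0$. If $H_1>0$, part (a) bounds the net rate by
$$2(n_0+n_1)\le-\vartheta b_0+4M+2H_1\le-\vartheta b_0+(4M+2/\theta)V.$$
Hence, from every state,
$$\mathrm E\,b_0(t_0)\le(1-\vartheta\varepsilon t_0)\,b_0(0)+\varepsilon t_0\big(\vartheta/8+(4M+2/\theta)V(0)+O(1/K)\big).$$
Put $T=2Jt_0$, and iterate this inequality from time $Jt_0$ to time $T$. By (12) and (9),
$$\mathrm E\,b_0(T)\le Ke^{-\vartheta K^2}+\tfrac14+O(1/K).\tag{13}$$
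This bound is uniform in the initial state of the isolated ratchet.

*Step 4: the full algorithm.* The particles always stay in the support of $\hat f$. For large $K$, an increment has maximum norm at least $2R$ with probability at most $\varepsilon^3$. Also $T\le4K^2/\varepsilon$. The probability that such an increment occurs during $T$ given steps is therefore at most $4K^3\varepsilon^2=o(1)$.

If $B\le T$, the whole ratchet is empty at time $B$ unless such an increment has occurred. If $B>T$, condition on the state at time $B-T$. Outside an event of probability $o(1)$, the particles in $\mathcal R$ then follow the isolated ratchet for $T$ steps. By (13) and Markov's inequality, valve $0$ is occupied at time $B$ with probability at most $\frac14+o(1)$. ∎

### 7.5. Proofs of the theorems

*Proof of Theorem 1.* Let $\omega_*$ be the site of valve $0$ that has weight $1$ in (10). Put $\hat f_K(0)=(1,0)$. For $\omega\in\mathcal R$, with $A$ given by (10), put
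$$\hat f_K(\omega)=\hat f_K(-\omega)=\frac{W(\omega)}{W(\omega_*)}\,A(\omega)^{1/\gamma}\,\frac{\omega^\perp}{|\omega|},$$
where $\omega^\perp$ is $\omega$ rotated by a right angle. Let all other coefficients vanish. The field is real and divergence free, and it satisfies the assumptions of Proposition 6.

(a) The sites $r_j,w_j^\pm$ have $|\omega|\le C(j+1)R$, while $|\omega_*|\ge3R$. Since $W$ is a polynomial in $|\omega|$ of degree at most four with nonnegative coefficients, their Fourier coefficients are at most $C(j+1)^4\tau^{j/\gamma}$ in modulus. Summation over $j$ gives $\|f_K\|_{\mathcal A^s}\le C_sR^s$.

(b) We have $|\hat f_K(\omega_*)|=1$, and $\omega_*$ is missed with probability at least $2/3$. ∎

*Proof of Theorem 2.* Rescaling $f$ does not change the chain. The lower bound therefore follows by applying Theorem 1 to $f_K/\|f_K\|_{H^s}$.

For the upper bound, let $f\in\mathcal F_s$ and put $Y_\omega=|\hat f(\omega)|/W(\omega)\le1$. Initially all labels equal $K$, and no proposal has a larger label. Since $Y_0\le1$, a first proposal to $\omega$ is accepted whenever $U_k<Y_\omega^\gamma$. The pairs $(\xi_k,U_k)$ are independent, so $\omega$ is missed after one step with probability at most $\exp(-Kq(\omega)Y_\omega^\gamma)$.

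Choose $R_0=c\sqrt{\log K}$ with $c$ so small that $q(\omega)\ge K^{-1/2}$ for $|\omega|\le R_0$ and large $K$. Using $Y^2\exp(-\sqrt K\,Y^\gamma)\le CK^{-1/\gamma}$, we get
$$\mathrm E\,\mathcal M_{K,1}(f)\le CK^{-1/\gamma}\sum_{|\omega|\le R_0}W(\omega)^2+R_0^{-2s}\le C(\log K)^{-s}.\qquad∎$$

*Proof of Theorem 3.* Write $R_i$ for the value of $R$ belonging to $K_i$. Choose large $K_1<K_2<\cdots$ with $R_{i+1}\ge4R_i\ge8$ and $\sqrt{h_{K_i}}\le2^{-i}$. In case (b), also require $\sqrt{h_{K_i}}\,R_i^{\,i}\le2^{-i}$. Put
$$f=(1,0)+\sum_i\sqrt{2h_{K_i}}\,\big(f_{K_i}-(1,0)\big).$$
By Theorem 1(a), $f$ belongs to $\mathcal A^0$, and in case (b) to every $\mathcal A^s$.

The second coordinates in the $i$th ratchet lie in $[3R_i,3R_i+2]$. This ratchet is therefore at distance at least $2R_i$ from the rest of the spectrum. Proposition 6 applies with $K=K_i$. It shows that, for every $B$, a mode of energy $2h_{K_i}$ is missed with probability at least $2/3$. ∎

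*Remark.* The error analysis in [4] assumes that no Fourier coefficient vanishes. This can be arranged in Theorem 1, if $f_K$ is allowed to be an infinite series, and hence in the lower bound of Theorem 2.

Enumerate the pairs $\pm\omega$ outside the support of $\hat f_K$ as $E_1,E_2,\dots$. Let $\rho_n$ be the probability of proposing the origin from $E_n$. Choose $p_n>0$ with
$$\sum_np_n\le\frac1{6K(T+1)},\qquad\sum_{m>n}p_m\le\frac{\rho_np_n}2 .$$
Recursively give $E_n$ a real, nonzero, divergence-free coefficient so small that two conditions hold. First, proposals from $E_n$ to the origin are always accepted. Second, proposals to $E_n$ from the original support or from $E_1,\dots,E_{n-1}$ are accepted with probability at most $\rho_np_n/2$. Taking these coefficients at most $e^{-|\omega|}$ preserves part (a).

By induction on time, a given particle lies in $E_n$ with probability at most
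$$(1-\rho_n)p_n+\rho_np_n/2+\sum_{m>n}p_m\le p_n .$$
With probability at least $5/6$, no new site is therefore occupied at any time from $\max(B-T,0)$ to $B$. On this event the chain agrees during that interval with the unperturbed chain started from the same state. Step 4 now shows that valve $0$ is empty with probability at least $2/3-1/6=1/2$.

### 7.6. The diagonal penalty

*Proof of Proposition 4.* The particles stay at the origin and at the two *side sites* $\pm(1,0)$. Each proposes any given one of these three sites with probability at least $q_*=q(2,0)$. Call a label *small* if it is less than $q_*K/2$. By Chernoff's bound, a given particle proposes one of the three sites with a small label with probability at most $e^{-c'K}$, whatever the current state.

Use $|\beta_k|^\gamma$ as the weight. At the origin it is at least $(K+\lambda)^{-\gamma}$. At a side site it is at most $1$, and at most $Ca^\gamma K^{-\gamma}$ if the label is not small. So a proposal from a side site to the origin is accepted with probability at least $(K+\lambda)^{-\gamma}$. For large $K$ it is accepted surely if the current label is not small.

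Let $P_1(t)$ and $P_2(t)$ be the probabilities that a given particle is at a side site at time $t$, with a label that is small or not small, respectively. Both vanish at $t=0$, and
$$\begin{aligned}P_1(t+1)&\le\big(1-q_*(K+\lambda)^{-\gamma}\big)P_1(t)+e^{-c'K},\\ P_2(t+1)&\le(1-q_*)P_2(t)+P_1(t)+Ca^\gamma .\end{aligned}$$
Thus $P_1(t)+P_2(t)\le C(a^\gamma+K^\gamma e^{-c'K})$ for all $t$. If $c$ is small and $K$ is large, the expected number of particles at the side sites is at most $1/2$. With probability at least $1/2$ both sites are then missed, and the missed energy is $2a^2$. ∎

## References

[1] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *Advances in Neural Information Processing Systems*, vol. 20, 2007.

[2] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, pp. 930–945, 1993.

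[3] A. Kammonen, J. Kiessling, P. Plecháč, M. Sandberg, and A. Szepessy, "Adaptive random Fourier features with Metropolis sampling," *Foundations of Data Science*, vol. 2, pp. 309–332, 2020.

[4] J. Kiessling, E. Ström, and R. Tempone, "Wind field reconstruction with adaptive random Fourier features," arXiv:2102.02365, 2021.

[5] A. Kammonen, A. Pandey, E. von Schwerin, and R. Tempone, "Adaptive random Fourier features training stabilized by resampling with applications in image regression," arXiv:2410.06399, 2024.

[6] X. Huang, A. Kammonen, A. Pandey, M. Sandberg, E. von Schwerin, A. Szepessy, and R. Tempone, "Convergence for adaptive resampling of random Fourier features," preprint, 2025.

[7] P. Ming and H. Yu, "Spectral convergence of random feature method in multiple dimensions," arXiv:2609.03401, 2026.

[8] P. Reimann, "Brownian motors: noisy transport far from equilibrium," *Physics Reports*, vol. 361, pp. 57–265, 2002.

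[9] J. Metzger, S. Ro, and J. Tailleur, "Revisiting the ratchet principle: when hidden symmetries prevent steady currents," arXiv:2412.07851, 2024.

[10] F. J. Medina-Aguayo, A. Lee, and G. O. Roberts, "Stability of noisy Metropolis–Hastings," *Statistics and Computing*, vol. 26, pp. 1187–1211, 2016.

[11] C. Andrieu and G. O. Roberts, "The pseudo-marginal approach for efficient Monte Carlo computations," *Annals of Statistics*, vol. 37, pp. 697–725, 2009.

[12] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
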